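# An Exponential Lower Bound for Finding Reproducible Solutions to Convex-Valued Generalized Strongly Nonlinear Quasi-complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the quasi-complementarity problem of Zeng and Yang in $\mathbb R^d$, with known single-valued mappings $g,m,T$ and an unknown, bounded, compact convex valued mapping $A$, under a contraction condition with ratio $q<1$. We count the evaluations of $A$ needed to solve it to accuracy $\varepsilon$ so that a perturbation of $A$ of small size $\delta$ moves the output by at most $\varepsilon$. There is a threshold at $\varepsilon\asymp(\log(1/\delta))^{-\log_2(1/q)}$. Above it, $O(\log(1/\varepsilon))$ evaluations suffice in every dimension. Below it, every deterministic or randomized method needs more than $\exp(\delta^5d)$ evaluations in the worst case, provided $d\ge\delta^{-6}$. Exponential growth in $d$ is the right order: an explicit iteration with $e^{O(d)}$ evaluations per step converges linearly to a solution that is Hölder continuous in $A$, with constants independent of $d$.

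**Key words** quasi-complementarity problem; H-Lipschitz continuous mapping; reproducibility; evaluation complexity; lower bound

## 0 Introduction

Complementarity theory goes back to Lemke [1] and to Cottle and Dantzig [2]. Versions with a moving cone and set-valued data were treated by Chang and Huang [3] and by Li and Ding [4]. Zeng and Yang [5] assumed that the leading mapping $T$ is strongly monotone with respect to $g-m$, where $m$ is the shift of the cone. They showed that a projection algorithm, which uses Nadler's selections [6] from the set-valued term $A$, converges to a solution. Their proof gives a linear rate independent of the dimension.

The solution need not be unique, so one would like to add that the computed solution depends well on the data. The solution *set* does: by the stability theory of Markin [7] and Lim [8], it is Lipschitz continuous in $A$. For convex values, fixed points can also be chosen continuously in a parameter (Rybiński [9]). The known obstructions concern the choice of a point in a single set. Convex sets in infinite dimension have no Lipschitz selector [10], although the nearest point is $\frac12$-Hölder continuous [11]. Vlatakis-Gkaragkounis and Xiong [12] meet this square root in proving that a form of Nadler's problem, with the metric as part of the input, is CLS-complete. Reproducibility of algorithms was studied by Ahn et al. [13] and by Zhang et al. [14]. For their smooth convex and convex-concave problems, data errors polynomial in the accuracy can be tolerated at a cost independent of the dimension.

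In this paper we show that no such improvement of [5] is possible, whatever algorithm is used. We take $T$ single-valued and $A$ bounded with compact convex values, and we assume that the ratio $q$ in (1.2) is less than one. Let $p=\log_2(1/q)$, and let $N_d(\varepsilon,\delta)$ be the worst-case number of evaluations of $A$ needed for $(\varepsilon,\delta)$-reproducibility in $\mathbb R^d$ (Definition 1.3). For small $\delta$ and $0<\varepsilon<1$ we prove

$$
\begin{aligned}
N_d(\varepsilon,\delta)&\le C\log(2/\varepsilon) &&\text{if } \varepsilon\ge C(\log(1/\delta))^{-p},\\
N_d(\varepsilon,\delta)&>\exp(\delta^5d) &&\text{if } \varepsilon\le c(\log(1/\delta))^{-p}\text{ and } d\ge\delta^{-6},\\
N_d(\varepsilon,\delta)&\le C^d\log(2/\varepsilon) &&\text{if } \varepsilon\ge C\delta^{a},
\end{aligned}
\tag{0.1}
$$

where the positive constants $a,c,C$ do not depend on $d,\varepsilon,\delta$.

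The second line is the main result. The method may evaluate $A$ anywhere, see the whole value, randomize, and compute without limit. The perturbation is only the addition of a constant vector. The first line shows that the threshold is sharp up to a constant factor. The third shows that stable choices of a solution exist, so that the obstruction lies in the information needed to compute them. We know of no earlier lower bound of this kind for set-valued contractions.

The closest result in spirit is that of Kornowski and Shamir [15], who showed that efficient black-box smoothing of Lipschitz functions must lose a dimension-dependent factor. Our example combines a chain in the manner of Nemirovsky and Yudin [16] with the correlation test used in tracing attacks [17]. The algorithm behind the third line adapts the regularization of Lasry and Lions [18].

## 1 Preliminaries

Let $H$ be a real Hilbert space, $K\subset H$ a closed convex cone, and $K^*=\{u:(u,v)\ge0\text{ for all }v\in K\}$. We write $\mathcal H$ for the Hausdorff metric, $P_C$ for the projection onto a closed convex set $C$, and $t_+=\max\{t,0\}$.

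In [5] one has $g:D\to H$ with $K\subset g(D)$, and $m:D\to K$. The Lipschitz hypotheses there make $m,T,A$ functions of $g(x)$. Every solution has $g(x)\in K$, and convergence is asserted for $g(x_n)$. We therefore use $g(x)$ as the variable; that is, we take $D=K$ and $g=I$. Since $(m(x)+K)^*=K^*$, the problem for single-valued $T$ is to find $x\in K$ and $v\in A(x)$ such that

$$x-m(x)\in K,\qquad T(x)+v\in K^*,\qquad (x-m(x),\,T(x)+v)=0.\tag{1.1}$$

Let $S(A)$ be the set of such $x$. Throughout, $0<\alpha\le\beta$, $0<\lambda\le\mu<1$ and $\gamma>0$ are fixed, and

$$\kappa=\alpha(1-\mu),\qquad q=\gamma/\kappa<1,\qquad p=\log_2(1/q).\tag{1.2}$$

**Definition 1.1** A *frame* is a quadruple $(H,K,m,T)$ in which $m:K\to K$ is $\mu$-Lipschitz continuous and $\lambda$-strongly monotone, and $T:K\to H$ satisfies

$$(T(x)-T(y),z)\ge\alpha\|z\|^2,\qquad \|T(x)-T(y)\|\le\beta\|z\|$$

for all $x,y\in K$, where $z=x-m(x)-y+m(y)$. In the *standard frame*, $H$ is $\mathbb R^d$ or $\ell^2$, $K$ is the nonnegative orthant, $m(x)=\mu x$ and $T(x)=\kappa x$.

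**Definition 1.2** A mapping $A$ on $K$ is *admissible* if its values are nonempty compact convex subsets of the closed unit ball and $\mathcal H(A(x),A(y))\le\gamma\|x-y\|$ for all $x,y\in K$. We put $\Delta(A,A')=\sup_x\mathcal H(A(x),A'(x))$.

**Definition 1.3** A *method with $N$ evaluations* knows the frame, chooses $x_1,\dots,x_N\in K$ adaptively, receives the sets $A(x_i)$, and returns a point $\hat x(A)\in H$. It may depend measurably on a random seed. It is *$(\varepsilon,\delta)$-reproducible* if, for all admissible $A,A'$ with $\Delta(A,A')\le\delta$, two runs with the same seed satisfy

$$\operatorname{dist}(\hat x(A),S(A))\le\varepsilon,\quad \operatorname{dist}(\hat x(A'),S(A'))\le\varepsilon,\quad \|\hat x(A)-\hat x(A')\|\le\varepsilon\tag{1.3}$$

with probability at least $1/2$. We let $N_d(\varepsilon,\delta)$ be the least $N$ for which every frame on $\mathbb R^d$ has such a method, and $\infty$ if there is none. Only evaluations of $A$ are counted.

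**Remark 1.1** With $\Psi\equiv\alpha$, condition (3.1) of [5] requires

$$(1-2\rho\alpha+\rho^2\beta^2)^{1/2}+\rho\gamma h+\mu h<k<1,\qquad h=(1-2\lambda+\mu^2)^{-1/2}\ge1,$$

for some $\rho>0$. Dividing by $h$ and using $1/h\ge1-\mu$ gives $(1-\mu)(1-\rho\alpha)+\rho\gamma+\mu<1$, which is $q<1$. Conversely, the standard frame satisfies all the hypotheses of [5, Theorem 3.1], with $\beta=\alpha$, $\lambda=\mu$ and $\rho=1/\alpha$, whenever $q+\mu/(1-\mu)<k<1$. Thus our lower bound applies within the class treated in [5].

**Lemma 1.1** For each $v\in H$ exactly one point $x=R(v)\in K$ satisfies the three relations (1.1), and $R$ is $\kappa^{-1}$-Lipschitz continuous. Hence, for admissible $A$, the mapping $G=A\circ R$ satisfies $\mathcal H(G(v),G(v'))\le q\|v-v'\|$, and $S(A)=\{R(v):v\in G(v)\}$.

**Proof** For $z\in K$, the contraction $x\mapsto z+m(x)$ of $K$ has a unique fixed point $X(z)$, and $X$ is $(1-\mu)^{-1}$-Lipschitz continuous. The mapping $T\circ X$ is $\alpha$-strongly monotone and $\beta$-Lipschitz continuous on $K$. The relations (1.1) say that $x=X(z)$, where $z$ solves the variational inequality for $T\circ X+v$ on $K$. This inequality has a unique solution (see [19]), which is $\alpha^{-1}$-Lipschitz continuous in $v$ by strong monotonicity. ∎

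**Lemma 1.2** [11] For nonempty bounded closed convex sets $C,C'$ and $y,y'\in H$,

$$\|P_Cy-P_{C'}y'\|^2\le\|y-y'\|^2+2\big(\operatorname{dist}(y,C)+\operatorname{dist}(y',C')\big)\mathcal H(C,C').$$

**Lemma 1.3** [20] Let $Z$ be the average of $M$ independent random variables, each with values in an interval of length at most $2$. For $t>0$, each of the events $Z\le\mathbb EZ-t$ and $Z\ge\mathbb EZ+t$ has probability at most $\exp(-Mt^2/2)$.

Let $E$ be $\mathbb R^M$ with the inner product $(y,z)=M^{-1}\sum_i y_iz_i$. The cube $Q=[-1,1]^M$ lies in the unit ball of $E$. For $\xi\in\{\pm1\}^M$ and $0<\eta<1$ define the cap

$$C(\xi,\eta)=\{y\in Q:(y,\xi)\ge1-\eta\}.$$

Two vertices that differ in a fraction $f$ of their coordinates are at distance $2\sqrt f$. For small $f$ their caps are much closer.

**Lemma 1.4** If $\xi,\xi'$ differ in at most $fM$ coordinates, then $\mathcal H(C(\xi,\eta),C(\xi',\eta))\le4f/\eta$.

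**Proof** Let $y\in C(\xi,\eta)$. Then $1-(y,\xi')\le\eta+2f$. With $t=2f/(\eta+2f)$, the point $(1-t)y+t\xi'$ lies in $C(\xi',\eta)$ and is within $2t\le4f/\eta$ of $y$. The other direction is symmetric. ∎

The last lemma gives a Lipschitz substitute for the projection onto a nonconvex set.

**Lemma 1.5** Let $\Gamma,\Gamma'$ be nonempty closed subsets of a Euclidean space. For each $w$, the function

$$\Theta(z)=\tfrac12\operatorname{dist}(z,\Gamma)^2-\|z-w\|^2$$

has a unique maximizer $J_\Gamma(w)$, and:

(1) $J_\Gamma$ is $2$-Lipschitz continuous;

(2) $\|J_\Gamma(w)-w\|\le\operatorname{dist}(w,\Gamma)$;

(3) if $w$ is within $\varrho$ of both sets, and $|\operatorname{dist}(z,\Gamma)-\operatorname{dist}(z,\Gamma')|\le\sigma$ whenever $\|z-w\|\le\varrho$, then $\|J_\Gamma(w)-J_{\Gamma'}(w)\|^2\le4\varrho\sigma$;

(4) if $\Gamma$ is convex, then $2w-J_\Gamma(w)=P_\Gamma w$.

**Proof** The function $\frac12\operatorname{dist}(z,\Gamma)^2-\frac12\|z\|^2$ is an infimum of affine functions. So $\Theta+\frac12\|\cdot\|^2$ is concave. Hence there is a unique maximizer $J$, and

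$$\Theta(J)\ge\Theta(z)+\tfrac12\|z-J\|^2\quad\text{for all }z.\tag{1.4}$$

Adding (1.4) for two points $w,w'$, each tested at the other's maximizer, gives $\|J-J'\|^2\le2(J-J',w-w')$. This proves (1).

Put $t=\|J-w\|$ and $s=\operatorname{dist}(w,\Gamma)$. Taking $z=w$ in (1.4) gives $\frac12(s+t)^2-t^2\ge\frac12s^2+\frac12t^2$, so $t\le s$. This proves (2).

In (3), both maximizers lie within $\varrho$ of $w$. On that ball both distance functions are at most $2\varrho$, so the two objectives differ by at most $2\varrho\sigma$. Adding the two inequalities (1.4) proves (3).

For convex $\Gamma$ we have $\nabla\Theta(z)=z-P_\Gamma z-2(z-w)$. This vanishes at $z=2w-P_\Gamma w$, where $P_\Gamma z=P_\Gamma w$. This proves (4). ∎

## 2 Lower bound for the generalized strongly nonlinear quasi-complementarity problem

In this section we construct two problems that differ by a small constant vector. Each is a chain of blocks, and each block hides two nearby vertices of a cube. A method that has seen only one of the vertices produces points slightly more correlated with it than with the other. The next block detects this bias and displays only the corresponding member of its own pair of caps. By Lemma 1.4, the fraction of coordinates in which the pair differs can grow from $f$ to about $\sqrt f$ at each link.

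**Theorem 2.1** There are an absolute constant $\delta_0>0$ and a constant $c=c(q,\kappa)>0$ with the following property. Let

$$0<\delta\le\delta_0,\qquad d\ge\delta^{-6},\qquad 0<\varepsilon\le c(\log(1/\delta))^{-p},$$

and consider the standard frame on $\mathbb R^d$ or on $\ell^2$. For every method with $N\le\exp(\delta^5d)$ evaluations there are admissible, polytope-valued mappings $A$ and $A'=A+b$, with $b\in H$ and $\|b\|\le\delta$, for which (1.3) has probability at most $\exp(-\delta^5d)$.

**Proof** *Step 1. Parameters.* Let $\ell=\log(1/\delta)\ge2$, $L=\lceil\log_2\ell\rceil$ and $M=\lfloor d/(L+1)\rfloor$. For $0\le n\le L$ put

$$\eta_n=2^{n-L-4},\qquad f_n=10^{-6}\,\eta_n^6\,\delta^{2^{1-n}},$$

and define

$$r_0=\frac{\sqrt{1-q^2}}{2\kappa},\qquad r_{n+1}=\frac{q\,r_n}{1+\eta_n}.$$

Both $\eta_n$ and $f_n$ increase with $n$, and $f_n<1/2$. Since $12\cdot64<10^3$,

$$12f_{n+1}\le\eta_n^3\sqrt{f_n}\quad(n<L),\qquad \sum_{n<L}\eta_n<\frac1{16}=\eta_L.\tag{2.1}$$

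Moreover $f_L\ge10^{-6}16^{-6}e^{-2}$ and $r_L\ge e^{-1/16}r_0q^L\ge e^{-1/16}r_0q\,\ell^{-p}$. We can therefore choose $c(q,\kappa)$ so that the hypothesis on $\varepsilon$ implies

$$\varepsilon\le r_Lf_L/4.\tag{2.2}$$

Put $\pi=\exp(-Mf_0^2\eta_0^2/2)$. We have $\eta_0\ge1/(32\ell)$ and $M\ge d/(2(L+1))$, so

$$\tfrac12Mf_0^2\eta_0^2\ge\frac{\delta^4d}{4\cdot10^{12}(L+1)(32\ell)^{14}}.$$

Also $\delta^5d\ge1/\delta$. Hence, for a sufficiently small absolute $\delta_0$,

$$\pi\le\exp(-3\delta^5d),\qquad 8(L+1)\le\exp(\delta^5d).\tag{2.3}$$

*Step 2. The random problems.* Choose $\xi_0,\dots,\xi_L$ independently and uniformly from $\{\pm1\}^M$. Obtain $\xi_n'$ from $\xi_n$ by changing each sign independently with probability $f_n$. These choices are independent of the seed. The joint law of $\Xi=(\xi_n)$ and $\Xi'=(\xi_n')$ is invariant under their exchange.

Let $\mathcal E$ be the event that, for every $n$, the vectors $\xi_n,\xi_n'$ differ in at most $2f_nM$ coordinates. By Lemma 1.3 and (2.3),

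$$\Pr(\mathcal E)\ge1-(L+1)\pi\ge1/2.$$

After a positive rescaling of coordinates, which preserves the orthant, we identify the span of the first $M(L+1)$ coordinate vectors isometrically with $E^{L+1}$. Let $x^{(0)},\dots,x^{(L)}$ be the corresponding blocks of $x\in H$, and let $\mathbf 1=(1,\dots,1)\in E$. Put

$$y_n(x)=P_Q\big(x^{(n)}/r_n-\mathbf 1\big),\qquad s_n(x)=(y_n(x),\xi_n),\qquad s_n'(x)=(y_n(x),\xi_n').$$

For $n<L$ define two functions with values in $[0,1]$,

$$a_n=\big(\max\{s_n,s_n'\}-\eta_n\big)_+,\qquad \chi_n=\min\Big\{1,\Big(\frac12+\frac{s_n-s_n'}{2f_n\eta_n}\Big)_+\Big\}.$$

With $C_{n+1}=C(\xi_{n+1},\eta_n)$ and $C'_{n+1}=C(\xi'_{n+1},\eta_n)$, let

$$Y_0(x)=\{\xi_0\},\qquad Y_{n+1}(x)=a_n(x)\big[\chi_n(x)C_{n+1}+(1-\chi_n(x))C'_{n+1}\big].$$

These sets are polytopes contained in $Q$. Finally, set

$$F(x)=\prod_{n=0}^Lr_n\big(\mathbf 1+Y_n(x)\big),\qquad A=-\kappa F,\tag{2.4}$$

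with all remaining coordinates equal to zero.

Define $A'$ by exchanging $\Xi$ and $\Xi'$. The exchange fixes $a_n$, replaces $\chi_n$ by $1-\chi_n$, and interchanges the caps. It therefore fixes $Y_1,\dots,Y_L$. Thus $A'=A+b$, where $b$ equals $\kappa r_0(\xi_0-\xi_0')$ in block $0$ and vanishes elsewhere. On $\mathcal E$ we have $\|\xi_n-\xi_n'\|\le2\sqrt{2f_n}$, and so $\|b\|\le\sqrt{2f_0}\le\delta$.

*Step 3. On $\mathcal E$ both mappings are admissible.* Since $r_n\le r_0q^n$, every point of $A(x)$ has norm at most $2\kappa r_0/\sqrt{1-q^2}=1$.

As functions of $x^{(n)}$, $a_n$ and $\chi_n$ have Lipschitz constants at most $1/r_n$ and $\sqrt2/(r_n\eta_n\sqrt{f_n})$, respectively. Lemma 1.4 gives $\mathcal H(C_{n+1},C'_{n+1})\le8f_{n+1}/\eta_n$. For compact convex sets, comparison of support functions gives

$$\mathcal H\big(tC+(1-t)C',\,t'C+(1-t')C'\big)=|t-t'|\,\mathcal H(C,C')\qquad(0\le t,t'\le1).$$

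The caps lie in the unit ball and $a_n\le1$. Hence, by (2.1), the H-Lipschitz constant of $r_{n+1}Y_{n+1}$ as a function of $x^{(n)}$ is at most

$$\frac{r_{n+1}}{r_n}\Big(1+\frac{8\sqrt2\,f_{n+1}}{\eta_n^2\sqrt{f_n}}\Big)\le\frac{r_{n+1}}{r_n}(1+\eta_n)=q.$$

Different factors in (2.4) depend on different blocks. Therefore

$$\mathcal H(F(x),F(\tilde x))^2\le q^2\sum_{n<L}\|x^{(n)}-\tilde x^{(n)}\|^2\le q^2\|x-\tilde x\|^2.$$

Since $\kappa q=\gamma$, the mapping $A$ is admissible. By symmetry so is $A'$.

*Step 4. On $\mathcal E$ every solution is correlated with the last vertex.* In the standard frame $R(v)=P_K(-v/\kappa)$. As $F(x)\subset K$, we get $S(A)=\{x:x\in F(x)\}$. For such an $x$ we have $y_n(x)\in Y_n(x)$ for all $n$, and in particular $s_0(x)=1$.

Every $y\in C_{n+1}\cup C'_{n+1}$ satisfies $(y,\xi_{n+1})\ge1-\eta_n-4f_{n+1}\ge1-2\eta_n$. Consequently

$$s_{n+1}(x)\ge a_n(x)(1-2\eta_n)\ge s_n(x)-3\eta_n.$$

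By (2.1) and symmetry,

$$s_L\ge\tfrac{13}{16}\ \text{ on }S(A),\qquad s_L'\ge\tfrac{13}{16}\ \text{ on }S(A').\tag{2.5}$$

*Step 5. With high probability each run sees only its own vertices.* Call a point $x$ *typical* if

$$s_n(x)-s_n'(x)\ge f_n\big(2s_n(x)-\eta_n\big)\qquad(0\le n\le L).\tag{2.6}$$

Let $x$ be typical and $n<L$. If $s_n(x)\ge\eta_n$, then $s_n(x)-s_n'(x)\ge f_n\eta_n$, so $\chi_n(x)=1$ and $a_n(x)=s_n(x)-\eta_n$. If $s_n(x)<\eta_n$, then

$$s_n'(x)\le(1-2f_n)s_n(x)+f_n\eta_n\le\eta_n,$$

so $a_n(x)=0$. In both cases $Y_{n+1}(x)$ equals

$$\bar Y_{n+1}(x):=(s_n(x)-\eta_n)_+\,C_{n+1}.$$

Define $\bar A$ by (2.4), with $\bar Y_{n+1}$ in place of $Y_{n+1}$. This mapping depends on $\Xi$ alone and agrees with $A$ at every typical point. It is admissible, because $r_{n+1}\bar Y_{n+1}$ has H-Lipschitz constant at most $r_{n+1}/r_n\le q$.

Run the method on $\bar A$. Let $x_1,\dots,x_N$ be its evaluation points and $x_{N+1}$ its output. Condition on $\Xi$ and on the seed. These points are then fixed, while the sign changes remain independent. For any one of the points, with $y=y_n(x_j)$,

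$$s_n(x_j)-s_n'(x_j)=\frac1M\sum_{i=1}^M2B_i\,y_i\,\xi_{n,i},$$

where the $B_i$ are independent Bernoulli variables of mean $f_n$. This average has mean $2f_ns_n(x_j)$, and $|y_i|\le1$. By Lemma 1.3, the $n$-th inequality in (2.6) fails at $x_j$ with probability at most $\exp(-Mf_n^2\eta_n^2/2)\le\pi$.

Thus all $N+1$ points are typical, except with probability at most $(N+1)(L+1)\pi$. When they are typical and $\mathcal E$ holds, induction on $j$ shows that the run on $A$ coincides with the run on $\bar A$. In particular $\hat x(A)$ satisfies (2.6).

The same argument applies to $A'$ with $\Xi$ and $\Xi'$ exchanged. Hence there is an event $\mathcal T$ of probability at least $1-2(N+1)(L+1)\pi$ such that, on $\mathcal E\cap\mathcal T$, the point $\hat x(A)$ satisfies (2.6) and $\hat x(A')$ satisfies (2.6) with $s_n,s_n'$ interchanged.

*Step 6. The outputs are far apart.* Suppose that $\mathcal E$, $\mathcal T$ and (1.3) all hold. The function $s_L$ is $r_L^{-1}$-Lipschitz continuous, so (2.2) and (2.5) give $s_L(\hat x(A))\ge1/2$. By (2.6) and symmetry,

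$$(s_L-s_L')(\hat x(A))\ge f_L/2,\qquad (s_L-s_L')(\hat x(A'))\le-f_L/2.$$

Since $s_L-s_L'$ is $(2/r_L)$-Lipschitz continuous, we obtain

$$\|\hat x(A)-\hat x(A')\|\ge r_Lf_L/2>\varepsilon.$$

This contradicts (1.3). Therefore, by (2.3), the probability of (1.3) conditional on $\mathcal E$ is at most

$$\frac{1-\Pr(\mathcal T)}{\Pr(\mathcal E)}\le4(N+1)(L+1)\pi\le\exp(-\delta^5d).$$

By averaging, some fixed $(\Xi,\Xi')$ in $\mathcal E$ satisfies the same bound with respect to the seed alone. ∎

**Corollary 2.1** Let $\delta$, $d$ and the frame be as in Theorem 2.1, and let $\varepsilon=c(\log(1/\delta))^{-p}$. Suppose that $\Sigma$ assigns a point $\Sigma(A)\in S(A)$ to each admissible $A$, and that

$$\|\Sigma(A)-\Sigma(A')\|\le\varepsilon/2\quad\text{whenever }\Delta(A,A')\le\delta.\tag{2.7}$$

Then a deterministic method that computes $\Sigma$ to within $\varepsilon/4$ for all admissible $A$ needs more than $\exp(\delta^5d)$ evaluations in $\mathbb R^d$. In $\ell^2$ no fixed number of evaluations suffices.

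**Proof** Such a method always satisfies (1.3). Apply Theorem 2.1, noting that in $\ell^2$ the integer $d$ may be arbitrarily large. ∎

**Remark 2.1** A Hölder estimate for $\Sigma$ with constants independent of $d$ implies (2.7) for some fixed $\delta$. Computing such a $\Sigma$ to a sufficiently small fixed accuracy thus costs $e^{\Omega(d)}$ evaluations.

In $\ell^2$, (2.7) fails for the limit of every deterministic iteration that uses boundedly many evaluations per step and converges uniformly in $A$ to a solution. This covers [5, Algorithm 3.1], under the hypotheses of that paper, with any selection rule based on the sets evaluated so far. It equally covers any averaged, regularized or multistep replacement with these two properties.

## 3 Iterative algorithms for the generalized strongly nonlinear quasi-complementarity problem

In this section we give two deterministic algorithms for an arbitrary frame. The first shows that the threshold in Theorem 2.1 cannot be raised by more than a constant factor. The second shows that the cost is no more than exponential in $d$.

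The first algorithm is a variant of [5, Algorithm 3.1]. It uses nearest points as Nadler selections and solves the single-valued part of the problem exactly between selections.

**Algorithm 3.1** Put $v_0=0$ and

$$x_n=R(v_n),\qquad v_{n+1}=P_{A(x_n)}v_n,\qquad n=0,1,2,\dots$$

**Theorem 3.1** For every frame and every admissible $A$, the sequence $\{x_n\}$ converges to a point $x^*(A)\in S(A)$, and $\|x_n-x^*(A)\|\le q^n/(\kappa(1-q))$. If $A'$ is admissible, $0<\delta\le(q/3)^2$ and $\Delta(A,A')\le\delta$, then

$$\|x^*(A)-x^*(A')\|\le\frac3{\kappa(1-q)}\Big(\frac{4\log(3/q)}{\log(1/\delta)}\Big)^p.$$

**Proof** We have $\|v_1-v_0\|\le1$ and $v_n\in G(v_{n-1})$ for $n\ge1$. By induction,

$$\|v_{n+1}-v_n\|=\operatorname{dist}(v_n,G(v_n))\le q^n.$$

So $v_n\to v^*\in G(v^*)$ and $\|v_n-v^*\|\le q^n/(1-q)$. Lemma 1.1 gives the first assertion.

Let $\{v_j'\}$ be the sequence for $A'$. Put $e_j=\|v_j-v_j'\|$ and $t_j=(e_j+\delta)/q^j$. Lemma 1.2 gives $e_{j+1}^2\le e_j^2+4q^j(e_j+\delta)$. Hence

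$$t_{j+1}\le\frac{t_j+2\sqrt{t_j}}q\le\frac3q\sqrt{t_j}\qquad\text{whenever }t_j\le1.$$

Let $n\ge0$ be the largest integer with $2^n\le\log(1/\delta)/(2\log(3/q))$. Since $t_0=\delta$, induction gives $t_j\le(3/q)^2\delta^{2^{-j}}\le1$ for $j\le n$. Thus $e_n\le q^n$, and the limits of $v_j$ and $v_j'$ differ by at most $3q^n/(1-q)$. Finally, $q^n=2^{-np}$ and $2^n>\log(1/\delta)/(4\log(3/q))$. Applying $R$ completes the proof. ∎

The second algorithm replaces the nearest point by its substitute from Lemma 1.5, applied to a sampled and stretched graph of $G$.

**Algorithm 3.2** Let $H=\mathbb R^d$, $\theta=(1+q)/2$ and $\tau=((1-q)/28)^2$. For each $n$ fix, independently of $A$, a maximal $\tau^2\theta^n$-separated set $Z_n\subset\mathbb R^d$, and let

$$\Gamma_n=\{(z/\tau,\,y):z\in Z_n,\ y\in G(z)\}\subset\mathbb R^d\times\mathbb R^d.$$

Put $v_0=0$. Given $v_n$, let $x_n=R(v_n)$, let $w_n$ be the pair $(v_n/\tau,\,v_n)$, and let $v_{n+1}$ be the second component of $2w_n-J_{\Gamma_n}(w_n)$.

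**Theorem 3.2** For every frame on $\mathbb R^d$ and every admissible $A$, each step of Algorithm 3.2 can be performed with at most $(1+12/\tau)^d$ evaluations. The sequence $\{x_n\}$ converges to a point $x^\dagger(A)\in S(A)$, and $\|x_n-x^\dagger(A)\|\le4\theta^n/(\kappa(1-q))$. If $A'$ is admissible, $0<\delta\le1$ and $\Delta(A,A')\le\delta$, then

$$\|x^\dagger(A)-x^\dagger(A')\|\le\frac{17\,\delta^a}{\kappa(1-q)},\qquad a=\frac{\log(1/\theta)}{4\log(8/\tau)}.$$

**Proof** The function $\phi(v)=\operatorname{dist}(v,G(v))$ is $2$-Lipschitz continuous. We show by induction that $\phi(v_n)\le\theta^n$, which is true for $n=0$. Assume it for $n$. Write $r=\theta^n$, $v=v_n$, $w=w_n$ and $\Gamma=\Gamma_n$, and put $\Gamma^0=\mathbb R^d\times G(v)$.

Let $\zeta=(u,y)$ be a pair with $\|\zeta-w\|\le2r$. By maximality there is $z\in Z_n$ with $\|z-\tau u\|\le\tau^2r$. Then $\|z-v\|\le3\tau r$, and

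$$\operatorname{dist}(\zeta,\Gamma)\le\tau r+\operatorname{dist}(y,G(z))\le\operatorname{dist}(\zeta,\Gamma^0)+4\tau r.\tag{3.1}$$

In particular $\operatorname{dist}(w,\Gamma)\le2r$. A point $(\tilde z/\tau,\tilde y)$ of $\Gamma$ nearest to $\zeta$ is therefore within $4r$ of $\zeta$, and so within $6r$ of $w$. Hence $\|\tilde z-v\|\le6\tau r$, and

$$\operatorname{dist}(\zeta,\Gamma)\ge\operatorname{dist}(y,G(\tilde z))\ge\operatorname{dist}(\zeta,\Gamma^0)-6\tau r.\tag{3.2}$$

The same bound on $\tilde z$ shows that deleting all $z$ with $\|z-v\|>6\tau r$ does not change $\operatorname{dist}(\cdot,\Gamma)$ within $2r$ of $w$. By Lemma 1.5(3) with $\sigma=0$, it does not change $J_\Gamma(w)$. Comparison of volumes shows that at most $(1+12/\tau)^d$ points $z$ remain. Each requires one evaluation $G(z)=A(R(z))$.

By (3.1), (3.2) and Lemma 1.5(3),(4), with $\varrho=2r$ and $\sigma=6\tau r$,

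$$\|v_{n+1}-P_{G(v)}v\|\le\sqrt{48\tau}\,r\le7\sqrt\tau\,r.$$

Since $\phi(P_{G(v)}v)\le q\phi(v)\le qr$, we obtain $\phi(v_{n+1})\le(q+14\sqrt\tau)r=\theta^{n+1}$. This completes the induction.

Lemma 1.5(2) gives $\|v_{n+1}-v_n\|\le2\theta^n$. Thus $v_n\to v^\dagger\in G(v^\dagger)$ and

$$\|v_n-v^\dagger\|\le4\theta^n/(1-q).\tag{3.3}$$

The convergence assertion follows from Lemma 1.1.

Now use primes for the run on $A'$, and let $e_n=\|v_n-v_n'\|$. We have $\mathcal H(\Gamma_n,\Gamma_n')\le\delta$, and $w_n$ is within distance $3$ of both sets. Also $\|w_n-w_n'\|\le2e_n/\tau$. By Lemma 1.5(1),(3),

$$e_{n+1}\le4\|w_n-w_n'\|+\sqrt{12\delta}\le\Lambda e_n+4\sqrt\delta,\qquad\Lambda=8/\tau.$$

As $e_0=0$ and $\Lambda\ge5$, it follows that $e_n\le\Lambda^n\sqrt\delta$.

Take $n=\lfloor\log(1/\delta)/(4\log\Lambda)\rfloor$. Then $e_n\le\delta^{1/4}\le\delta^a$ and $\theta^n\le2\delta^a$. By (3.3), the two limits differ by at most $17\delta^a/(1-q)$. Applying $R$ completes the proof. ∎

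**Theorem 3.3** There are positive constants $a,c,C,\delta_1$, depending only on $q$ and $\kappa$, such that (0.1) holds for $0<\delta\le\delta_1$ and $0<\varepsilon<1$. In particular, for fixed such $\varepsilon,\delta$ with

$$C\delta^a\le\varepsilon\le c(\log(1/\delta))^{-p},$$

we have $\log N_d(\varepsilon,\delta)=\Theta(d)$ as $d\to\infty$.

**Proof** The second line of (0.1) follows from Theorem 2.1. For the first and third lines, choose $C$ so large that the perturbation bound in Theorem 3.1 or Theorem 3.2, respectively, is at most $\varepsilon/3$. Stop the corresponding algorithm when its error bound is at most $\varepsilon/3$. This takes $O(\log(2/\varepsilon))$ steps, and (1.3) follows from the triangle inequality. Enlarging $C$ gives the stated numbers of evaluations. ∎

**Remark 3.1** Convexity of the values cannot be dropped from the perturbation estimates of Theorems 3.1 and 3.2. Take $K=H=\mathbb R^2$, $m(x)=\mu x$, $T(x)=\kappa x$ and $A\equiv\{e,-e\}$ with $\|e\|=1$. Turning $e$ through a half circle restores $A$ and exchanges its two solutions, so no choice of a solution is continuous in $A$.

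The exponent $p$ in (0.1) is sharp. We do not claim that the Hölder exponent $a$ or the powers $\delta^5$ and $\delta^{-6}$ are optimal.
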